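# A SHORT PROOF OF EXISTENCE AND UNIQUENESS FOR ITERATIVE OPTIMAL STOPPING OF FELLER PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorems of Dai and Menoukeu-Pamen on the equation $\min\{aw-\mathcal Aw-\mathsf Fw,\,w-\mathsf Gw\}=0$. Here $a>0$, $\mathcal A$ is a core of the generator of a conservative Feller process, extended to the constants, and $\mathsf F,\mathsf G$ are monotone convex operators on bounded continuous functions. Given a strict supersolution and a growth condition along the constants, the equation has exactly one bounded viscosity solution, and iterated optimal stopping converges to it geometrically (see Theorem 2.3 and Theorem 2.4). The underlying results on optimal stopping are proved rather than quoted. They all follow from one pair of barriers, whether or not the state space is compact.

Optimal stopping; Feller process; Viscosity solutions; Quasi-variational inequality; Penalty method.

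2010 *Mathematics Subject Classification.* Primary 60G40; 60J25, Secondary 49L25; 47H07.

## 1. Introduction

Solving an impulse control problem through a sequence of stopping problems goes back to Bensoussan and Lions [4] for diffusions and to Robin [5] for Feller processes. Dai and Menoukeu-Pamen [1] gave the method an abstract form. For a Feller process $X$, a discount rate $a>0$ and bounded continuous rewards $f,g$, let

$$V_{f,g}(x):=\sup_\tau \boldsymbol E^x\Big[\int_0^\tau e^{-as}f(X(s))\,\mathrm ds+e^{-a\tau}g(X(\tau))\Big]. \tag{1.1}$$

They let the rewards depend on the unknown and study the equations

$$w=V_{\mathsf Fw,\mathsf Gw}\qquad\text{and}\qquad \min\{aw-\mathcal Aw-\mathsf Fw,\ w-\mathsf Gw\}=0. \tag{1.2}$$

Their main result [1, Theorems 2.3 and 2.4] is that, under Assumptions 2.1 and 2.2 below, each equation has a unique bounded continuous solution, the second in the viscosity sense, and that the two solutions agree. We prove this result under the same hypotheses.

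Most of the known proof lies outside [1], which imports three facts from [2] (see also [3]): $V_{f,g}$ is continuous, it is a viscosity solution of its obstacle problem, and that problem has a comparison principle. In [3] these facts are obtained separately. The viscosity property uses an optimal stopping time, the martingale properties of the Snell envelope, and a distinction between absorbing and non-absorbing states. Comparison is proved for compact state spaces and then extended in a further section. On top of this, [1] runs an induction for the existence of the fixed point and a separate argument for its uniqueness.

The proof below has two parts.

1. We construct two potentials $\ell_k$ and $u_k$ whose difference tends to zero locally uniformly. The value function lies between them, subsolutions lie below $u_k$, and supersolutions lie above $\ell_k$. This gives continuity and comparison, and the same pair gives the viscosity property. We need no optimal stopping time, Snell envelope, dynamic programming principle, classification of states or reduction to the compact case.
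2. The iterates of a monotone convex operator are monotone and convex. Applying them to one inequality gives existence, uniqueness and the convergence rate together.

Beyond elementary analysis, we use only the basic properties of a Feller resolvent, the contraction principle and optional sampling.

Several ingredients are due to others. The penalised equation that defines $\ell_k$ is in Robin [5]; see Lange and Ralph [6] for a recent general treatment as a Poisson stopping problem. On a compact state space, [3, Section 4] already compares viscosity solutions with the penalised solution and its translates by constants. Deducing comparison from a range condition, and testing up to the exit time of a small ball, are standard devices; see Costantini and Kurtz [7]. Existence of viscosity solutions for Feller stopping problems was studied by Palczewski and Stettner [8]. The use of convexity and a strict supersolution to obtain geometric convergence is due to Hanouzet and Joly [9]; see also Du [10]. Our second part is a condensed arrangement of their idea. The main simplification is in the first part: adding one explicit potential to the penalised solution handles the point at infinity, after which the barriers do all the work.

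Section 2 states the problem and contains the whole proof. Section 3 illustrates the hypotheses with impulse control.

The following notation is used throughout:

- $\mathsf E$ is a locally compact separable metric space, and $\|\cdot\|$ is the supremum norm;
- $B(\mathsf E)$ and $\mathcal C_b(\mathsf E)$ are the bounded Borel and the bounded continuous functions;
- $\mathcal C_0(\mathsf E)$ and $\mathcal C_c(\mathsf E)$ are the continuous functions that vanish at infinity and that have compact support, respectively;
- $USC(\mathsf E)$ and $LSC(\mathsf E)$ are the real upper and lower semicontinuous functions.

## 2. Problem formulation and main theorems

As in [1, 3], $X$ is a normal Markov process with càdlàg paths in $\mathsf E$, relative to a right continuous completed filtration. Its semigroup $\mathcal P_t$ is conservative ($\mathcal P_t1=1$) and Feller (it maps $\mathcal C_0(\mathsf E)$ to itself and is strongly continuous there). Stopping times may be infinite, in which case the terminal term in (1.1) is zero.

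Let $(\mathcal L,D(\mathcal L))$ be the generator and let $(\mathcal G,D(\mathcal G))$ be any core, that is, a restriction of $\mathcal L$ to a subspace dense in the graph norm. The test functions are those of [1, (2.2)]:

$$D(\mathcal A):=D(\mathcal G)+\mathbb R,\qquad \mathcal A(\phi+c):=\mathcal G\phi .$$

This is also well defined for compact $\mathsf E$, because then $\mathcal L1=0$.

The resolvent $\mathcal R_\lambda h:=\int_0^\infty e^{-\lambda t}\mathcal P_th\,\mathrm dt$ is a positive operator on $B(\mathsf E)$ with $\mathcal R_\lambda1=1/\lambda$, and

$$\mathcal R_a-\mathcal R_{a+n}=n\mathcal R_a\mathcal R_{a+n}=n\mathcal R_{a+n}\mathcal R_a\qquad(n>0). \tag{2.1}$$

On $\mathcal C_0(\mathsf E)$, it is the inverse of $\lambda-\mathcal L:D(\mathcal L)\to\mathcal C_0(\mathsf E)$, and $\|\lambda\mathcal R_\lambda h-h\|\to0$ as $\lambda\to\infty$ (see [11, Chapter 1]). Since $\mathcal G$ is a core, it follows that

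$$\phi=\mathcal R_a(a-\mathcal A)\phi\ \text{ for }\phi\in D(\mathcal A),\qquad (a-\mathcal A)D(\mathcal A)\text{ is dense in }\mathcal C_0(\mathsf E)+\mathbb R. \tag{2.2}$$

Fix $\chi_k\in\mathcal C_c(\mathsf E)$ with $0\le\chi_k\uparrow1$, and set

$$\psi_k:=a\mathcal R_a(1-\chi_k)=1-a\mathcal R_a\chi_k .$$

By the Feller property, by (2.1), and by monotone convergence with Dini's theorem, respectively,

$$1-\psi_k\in\mathcal C_0(\mathsf E),\qquad n\mathcal R_{a+n}\psi_k\le\psi_k,\qquad \psi_k\downarrow0\ \text{ locally uniformly}. \tag{2.3}$$

For $h\in\mathcal C_b(\mathsf E)$ and $\lambda\ge a$ we have $|\mathcal R_\lambda h-\mathcal R_\lambda(\chi_kh)|\le\|h\|\psi_k/a$, so $\mathcal R_\lambda h\in\mathcal C_b(\mathsf E)$. By the Markov property, $\int_0^te^{-as}h(X(s))\,\mathrm ds+e^{-at}\mathcal R_ah(X(t))$ is then a bounded right continuous martingale. Optional sampling gives Dynkin's formula for every stopping time $\tau$:

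$$\mathcal R_ah(x)=\boldsymbol E^x\Big[\int_0^\tau e^{-as}h(X(s))\,\mathrm ds+e^{-a\tau}\mathcal R_ah(X(\tau))\Big]. \tag{2.4}$$

**Definition 2.1.** A function $w\in USC(\mathsf E)$ (*respectively*, $LSC(\mathsf E)$) is a *viscosity subsolution* (*respectively*, *supersolution*) of

$$\min\{aw-\mathcal Aw-f,\ w-g\}=0 \tag{2.5}$$

if, whenever $\phi\in D(\mathcal A)$, $\phi\ge w$ (*respectively*, $\phi\le w$) on $\mathsf E$ and $\phi(x_0)=w(x_0)$,

$$\min\{(a-\mathcal A)\phi(x_0)-f(x_0),\ \phi(x_0)-g(x_0)\}\le0\quad(\textit{respectively},\ \ge0).$$

A *viscosity solution* is both a subsolution and a supersolution. As in [1, Definition 2.4], the same terms apply to

$$\min\{aw-\mathcal Aw-\mathsf Fw,\ w-\mathsf Gw\}=0 \tag{2.6}$$

by taking $f=\mathsf Fw$ and $g=\mathsf Gw$ in (2.5).

### 2.1. Optimal stopping with fixed rewards

In this subsection $f,g\in\mathcal C_b(\mathsf E)$ are fixed and $V:=V_{f,g}$. We first construct the barriers.

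**Lemma 2.1.** *There exist $h_k,\bar h_k\in\mathcal C_b(\mathsf E)$, $k\ge1$, such that $\ell_k:=\mathcal R_ah_k$ and $u_k:=\mathcal R_a\bar h_k$ satisfy*

*(i) $h_k=f$ on $\{\ell_k\ge g\}$;*

*(ii) $\bar h_k\ge f$ and $u_k\ge g$;*

*(iii) $u_k-\ell_k\to0$ locally uniformly.*

*Proof.* Fix $k$. The function $g_k:=(1-\psi_k)g$ belongs to $\mathcal C_0(\mathsf E)$, so we can choose $n\ge1$ with

$$\|n\mathcal R_{a+n}g_k-g_k\|+\|f\|/n\le1/k .$$

The map $v\mapsto\mathcal R_{a+n}(f+n\max\{v,g\})$ is a contraction of $\mathcal C_b(\mathsf E)$ with constant $n/(a+n)$. Let $\ell_k$ be its fixed point. By (2.1), $\ell_k=\mathcal R_ah_k$ with

$$h_k:=f+n\max\{\ell_k,g\}-n\ell_k=f+n(g-\ell_k)^+ .$$

This gives (i). Using $|g-g_k|\le\|g\|\psi_k$ and (2.3), we obtain

$$\ell_k\ \ge\ \mathcal R_{a+n}(f+ng)\ \ge\ n\mathcal R_{a+n}g_k-\|g\|\psi_k-\frac{\|f\|}n\ \ge\ g-2\|g\|\psi_k-\frac1k .$$

Hence (ii) and (iii) hold for

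$$u_k:=\ell_k+2\|g\|\psi_k+\frac1k,\qquad \bar h_k:=h_k+2a\|g\|(1-\chi_k)+\frac ak.\qquad\square$$

**Theorem 2.1.** *The function $V$ belongs to $\mathcal C_b(\mathsf E)$ and is a viscosity solution of (2.5).*

*Proof.* We claim that

$$\ell_k\le V\le u_k. \tag{2.7}$$

The upper bound follows from Lemma 2.1 (ii) and (2.4). For the lower bound, let $\tau$ be the first entry time of $X$ into the open set $\{\ell_k<g\}$. Then $h_k(X(s))=f(X(s))$ for $s<\tau$, and $\ell_k(X(\tau))\le g(X(\tau))$ on $\{\tau<\infty\}$ by right continuity. So (2.4) gives $\ell_k\le V$. By Lemma 2.1 (iii), both barriers converge to $V$ locally uniformly, and therefore $V\in\mathcal C_b(\mathsf E)$.

Next, let $p,p_k\in\mathcal C_b(\mathsf E)$ satisfy $\mathcal R_ap_k\ge0$ and $\mathcal R_ap_k(x_0)\to0$. We claim that

$$\text{if } p_k\ge p\text{ on a fixed neighbourhood of }x_0\text{ for all large }k,\text{ then } p(x_0)\le0. \tag{2.8}$$

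Otherwise $p_k\ge\delta>0$ on a fixed closed ball around $x_0$ for all large $k$. The exit time $\sigma$ of this ball is positive $\boldsymbol P^{x_0}$-a.s. by right continuity. Then (2.4) gives $\mathcal R_ap_k(x_0)\ge\delta\,\boldsymbol E^{x_0}\int_0^\sigma e^{-as}\,\mathrm ds$. This bound is positive and independent of $k$, a contradiction.

Now let $\phi\in D(\mathcal A)$ satisfy $\phi(x_0)=V(x_0)$, and put $q:=(a-\mathcal A)\phi$, so that $\phi=\mathcal R_aq$.

*Supersolution.* Suppose $\phi\le V$. Then $\mathcal R_a(\bar h_k-q)=u_k-\phi$ is nonnegative and tends to zero at $x_0$. Since $\bar h_k-q\ge f-q$, (2.8) gives $q(x_0)\ge f(x_0)$. Also $V\ge g$, by taking $\tau=0$ in (1.1).

*Subsolution.* Suppose $\phi\ge V$. We may assume $V(x_0)>g(x_0)$. Then $\ell_k>g$, and hence $h_k=f$, on a fixed neighbourhood of $x_0$ for all large $k$. The function $\mathcal R_a(q-h_k)=\phi-\ell_k$ is nonnegative and tends to zero at $x_0$. So (2.8) gives $q(x_0)\le f(x_0)$. $\square$

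The barriers need not belong to $D(\mathcal A)$. The next lemma supplies test functions in their place.

**Lemma 2.2.** *Let $h\in\mathcal C_b(\mathsf E)$, let $w\in USC(\mathsf E)$ be bounded above, and suppose that $w(x)>\mathcal R_ah(x)$ for some $x$. Then there exist $\phi\in D(\mathcal A)$ and $x_0\in\mathsf E$ such that*

$$\phi\ge w,\qquad \phi(x_0)=w(x_0)>\mathcal R_ah(x_0),\qquad (a-\mathcal A)\phi>h .$$

*Proof.* Take $M>\max\{\|h\|,\,a\sup w\}$ and put $q:=\chi_kh+(1-\chi_k)M\ge h$. By dominated convergence, we can fix $k$ and $\varepsilon>0$ such that $\mathcal R_aq(x)+\varepsilon<w(x)$. Since $q-M\in\mathcal C_c(\mathsf E)$, (2.2) provides $\phi_0\in D(\mathcal A)$ with

$$q<(a-\mathcal A)\phi_0<q+a\varepsilon,\qquad\text{and hence}\qquad \mathcal R_aq\le\phi_0\le\mathcal R_aq+\varepsilon .$$

Thus $w-\phi_0$ is positive at $x$. It is negative outside a compact set, because $\mathcal R_aq-M/a\in\mathcal C_0(\mathsf E)$ and $M/a>\sup w$. Being upper semicontinuous, it attains a maximum $m>0$ at some $x_0$. Take $\phi:=\phi_0+m$. $\square$

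**Theorem 2.2.** *Let $w_1$ be a viscosity subsolution of (2.5) that is bounded above, and let $w_2$ be a viscosity supersolution that is bounded below. Then $w_1\le V\le w_2$.*

*Proof.* Since both barriers converge to $V$, it suffices to show that $w_1\le u_k$ and $w_2\ge\ell_k$.

If $w_1>u_k$ somewhere, Lemma 2.2 gives a test function $\phi$ touching $w_1$ from above at a point $x_0$, at which $\phi>u_k\ge g$ and $(a-\mathcal A)\phi>\bar h_k\ge f$. This contradicts the subsolution property.

If $w_2<\ell_k$ somewhere, apply Lemma 2.2 to $-w_2$ and $-h_k$. We get a test function $\phi$ touching $w_2$ from below at a point $x_0$, at which $\phi<\ell_k$ and $(a-\mathcal A)\phi<h_k$. The supersolution property gives $g\le\phi$ and $f\le(a-\mathcal A)\phi$ at $x_0$. Hence $g(x_0)<\ell_k(x_0)$ and $f(x_0)<h_k(x_0)$, contradicting Lemma 2.1 (i). $\square$

### 2.2. Solutions to $w=\mathcal Tw$

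Write $\mathcal Tw:=V_{\mathsf Fw,\mathsf Gw}$ for the operator called $\mathcal T_{\mathsf F,\mathsf G}$ in [1]. The hypotheses are those of [1].

**Assumption 2.1.** *The operators $\mathsf F$ and $\mathsf G$ map $\mathcal C_b(\mathsf E)$ into itself, and they are monotone and convex for the pointwise order.*

**Assumption 2.2.**

*(i) There exist $\kappa>0$ and $w_+\in\mathcal C_b(\mathsf E)$ with $\mathcal Tw_+\le w_+-\kappa$.*

*(ii) There exist $p_1\in[0,a]$ and $p_2\in[0,1]$, with $\min\{p_1/a,p_2\}<1$, such that for all $v\in\mathcal C_b(\mathsf E)$ and all constants $C>0$,*

$$\mathsf F(v+C)\le\mathsf Fv+p_1C,\qquad \mathsf G(v+C)\le\mathsf Gv+p_2C .$$

Under Assumption 2.1, Theorem 2.1 shows that $\mathcal T$ maps $\mathcal C_b(\mathsf E)$ into itself. It is monotone and convex, as a supremum over $\tau$ of such maps. Compositions of monotone convex maps are monotone and convex, so the same holds for every iterate $\mathcal T^n$.

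Call $\underline w\le\overline w$ in $\mathcal C_b(\mathsf E)$ a *bracket* if $\underline w\le\mathcal T\underline w$ and $\mathcal T\overline w\le\overline w-\kappa$.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, the pair $\underline w=-M$, $\overline w=w_++M$ is a bracket for every sufficiently large constant $M$.*

*Proof.* Since $\int_0^\tau ae^{-as}\,\mathrm ds+e^{-a\tau}=1$, Assumption 2.2 gives $\mathcal T(w_++M)\le\mathcal Tw_++M\le w_++M-\kappa$.

If $p_1<a$, then $\mathsf F(-M)\ge\mathsf F0-p_1M\ge-aM$ for large $M$, and $\tau=\infty$ gives $\mathcal T(-M)\ge-M$. If $p_2<1$, then $\mathsf G(-M)\ge\mathsf G0-p_2M\ge-M$ for large $M$, and $\tau=0$ gives the same conclusion. $\square$

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, the equation $w=\mathcal Tw$ has a unique solution $w\in\mathcal C_b(\mathsf E)$, and $\mathcal T^nv\to w$ uniformly for every $v\in\mathcal C_b(\mathsf E)$. More precisely, if $\underline w\le v\le\overline w$ for a bracket and $D:=\|\overline w-\underline w\|$, then $D\ge\kappa$ and*

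$$\|\mathcal T^nv-w\|\le D\,(1-\kappa/D)^n\qquad(n\ge1). \tag{2.9}$$

*Proof.* Take any bracket. By monotonicity, $\underline w_n:=\mathcal T^n\underline w$ increases, $\overline w_n:=\mathcal T^n\overline w$ decreases, and $\underline w_n\le\overline w_n$. Also $\underline w\le\mathcal T\overline w\le\overline w-\kappa$, so $D\ge\kappa$. With $\gamma:=1-\kappa/D\in[0,1)$ we have

$$\mathcal T\overline w\le\overline w-\kappa\le\gamma\overline w+(1-\gamma)\underline w .$$

Applying the monotone convex map $\mathcal T^n$ gives $\overline w_{n+1}\le\gamma\overline w_n+(1-\gamma)\underline w_n$. Since $\underline w_{n+1}\ge\underline w_n$, it follows that

$$\overline w_{n+1}-\underline w_{n+1}\le\gamma\,(\overline w_n-\underline w_n).$$

The order intervals $[\underline w_n,\overline w_n]$ are therefore nested, with diameter at most $\gamma^nD$, and they shrink to a single $w\in\mathcal C_b(\mathsf E)$. As $\mathcal T$ maps each interval into the next, $\mathcal Tw$ lies in all of them, so $\mathcal Tw=w$. If $v\in[\underline w,\overline w]$, then $\mathcal T^nv\in[\underline w_n,\overline w_n]$, which gives (2.9).

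By Lemma 2.3, any two elements of $\mathcal C_b(\mathsf E)$ lie within a common bracket. Hence the fixed point is unique and attracts every $v$. $\square$

### 2.3. Viscosity solution

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, equation (2.6) has a unique viscosity solution in $\mathcal C_b(\mathsf E)$, namely the solution $w$ of $w=\mathcal Tw$. Moreover, $w_1\le w\le w_2$ for every viscosity subsolution $w_1\in\mathcal C_b(\mathsf E)$ and every viscosity supersolution $w_2\in\mathcal C_b(\mathsf E)$.*

*Proof.* Since $w=V_{\mathsf Fw,\mathsf Gw}$, Theorem 2.1 shows that $w$ is a viscosity solution. Theorem 2.2, with $f=\mathsf Fw_1$ and $g=\mathsf Gw_1$, gives $w_1\le\mathcal Tw_1$. Hence $w_1\le\mathcal T^nw_1\to w$ by Theorem 2.3. In the same way $w_2\ge\mathcal T^nw_2\to w$. Uniqueness follows. $\square$

**Remark 2.1.** Suppose in addition that $\mathsf F$ and $\mathsf G$ are defined and monotone on $B(\mathsf E)$. Then the comparison extends to bounded semicontinuous $w_1$ and $w_2$. Indeed, if $w_1\le v\in\mathcal C_b(\mathsf E)$, then $w_1$ is a subsolution of (2.5) with $f=\mathsf Fv$ and $g=\mathsf Gv$, so $w_1\le\mathcal Tv$ by Theorem 2.2. Iterating from a constant $v$ gives $w_1\le w$. The argument for $w_2$ is symmetric.

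## 3. Application: Impulse control problems

Formula (2.4) also provides strict supersolutions directly. We illustrate this with the equation of [1, Proposition 3.1 (i)]. Given $K:\mathsf E\times\mathsf E\to\mathbb R$, let $\mathcal Mv(x):=\sup_{y\in\mathsf E}\{v(y)+K(x,y)\}$.

**Proposition 3.1.** *Let $f\in\mathcal C_b(\mathsf E)$. Suppose that $\mathcal M$ maps $\mathcal C_b(\mathsf E)$ into itself and that $\mathcal M\mathcal R_ah\le\mathcal R_ah-\kappa$ for some $h\in\mathcal C_b(\mathsf E)$ and $\kappa>0$. Then $\min\{aw-\mathcal Aw-f,\ w-\mathcal Mw\}=0$ has a unique viscosity solution in $\mathcal C_b(\mathsf E)$.*

*Proof.* Take $\mathsf Fv=f$ and $\mathsf G=\mathcal M$. Assumption 2.1 holds, and Assumption 2.2 (ii) holds with $p_1=0$ and $p_2=1$. Choose a constant $c$ with $h+ac\ge f$, and put $w_+:=\mathcal R_ah+c+\kappa$. Then $\mathcal Mw_+\le w_+-\kappa=\mathcal R_a(h+ac)$, so (2.4) gives $\mathcal Tw_+\le w_+-\kappa$. Now apply Theorem 2.4. $\square$

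For example, $h=0$ works when $K\le-\kappa$.

## Conclusion

We have reproved Theorems 2.3 and 2.4 of [1] under their original hypotheses, together with the results on optimal stopping on which they rest. One pair of barriers settles the problem with fixed rewards, and one convexity inequality settles the iteration. As in [1], the argument for these theorems requires bounded rewards and a positive discount rate.
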